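# SPURIOUS CORES IN FUZZY CLUSTERING WITH LINEAR PROTOTYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy clustering with lines as prototypes may return one almost crisp item per class, while many other items are shared evenly. We ask whether data without any clusters can produce such a result. For $c$ classes, $q$-dimensional prototypes and a fixed fuzzifier, we find the asymptotic minimum of the objective function on homogeneous data, that is, data with a bounded scatter spectrum in which no item is distinguished. Outside borderline cases we also describe the minimizers. For $n$ items of white noise in dimension $d$, with $n\to\infty$ and $n/d\to\gamma$, there are two explicit sharp thresholds $\gamma_1<\gamma_2$. Below $\gamma_1$, each optimal class has a core of exactly $q$ items, and all other items are shared equally in the limit. Above $\gamma_1$, the optimal classes have no cores. Below $\gamma_2$, the usual alternating algorithm, suitably started, keeps any prescribed $cq$ items as cores. Above $\gamma_2$, it loses all cores, from every start. For every fuzzifier, $\gamma_1>(c-1)^2/4$.

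**Keywords:** fuzzy clustering, linear prototypes, principal components, high-dimensional data, random matrices

2020 *Mathematics Subject Classification.* 62H30, 62H86, 60B20.

## 1. Introduction

The fuzzy $c$-varieties method [5, 6] describes items $x_1,\dots,x_n\in\mathbb R^d$ by $c$ affine subspaces $V_1,\dots,V_c$ of dimension $q$, called prototypes. It minimizes

$$J(U,V)=\sum_{i=1}^c\sum_{j=1}^n u_{ij}^m D_{ij},\qquad D_{ij}=\operatorname{dist}(x_j,V_i)^2, \tag{1}$$

over the prototypes and the membership degrees $u_{ij}\ge0$, $\sum_i u_{ij}=1$. The number $m>1$ is the fuzzifier. Fuzzy methods with such prototypes are still being developed [9, 12].

Frenţiu and Pop [8] used lines, within the divisive scheme of [7], to classify 26 software attributes measured on 29 projects. Their Table 6 has a striking shape. Adding its columns in pairs recovers the first split into two classes. Attribute A9 belongs to one class with degree 0.998, and A12 to the other with degree 0.996. None of the other 24 attributes reaches 0.81 in either class. The authors count these two among the best separated attributes, and leave ten evenly shared attributes unclassified.

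So each line has exactly one almost crisp item. Does such a pattern show structure in the data, or can the objective function create it from noise?

The closest earlier work concerns point prototypes. Yu, Cheng and Huang [15] studied when the centre of mass is a stable fixed point of fuzzy $c$-means. Winkler, Klawonn and Kruse [14] studied the collapse to that point in high dimension. This accounts for evenly shared items, but not for crisp ones. Components concentrated on single observations are a known artefact of independent component analysis [10]. We know of no corresponding analysis of (1).

We first show, for items at comparable distances from their mean, that two iterations make most memberships nearly equal whenever the first principal component explains little of the variance (Theorem 1). We then determine the exceptional items for homogeneous data (Theorem 2). Outside borderline cases, an optimal prototype keeps the principal components that lie above an explicit level $\Lambda$, and each of the first $q$ components that lies below $\Lambda$ is replaced by a single item. We call these items the *core* of the class. For white noise this gives a sharp threshold for the global minimum (Theorem 3). The alternating algorithm has a second, larger threshold (Theorem 4).

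The mechanism is that a heavily weighted item creates a large eigenvalue of its own. This eigenvalue transition is known from random matrix theory [2, 3, 4], and formula (6) below is theirs. We need it uniformly over the weights, because the clustering method chooses them after seeing the data.

## 2. The data

The parameters $c\ge2$, $q\ge1$ and $m>1$ are fixed throughout. Translation and scaling of the data do not affect the memberships, so we assume

$$\sum_j x_j=0,\qquad \sum_j\|x_j\|^2=n.$$

Let $C=\sum_j x_jx_j^T$ be the scatter matrix, with eigenvalues $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$. The ratio $\lambda_1(C)/n$ is the proportion of variance explained by the first principal component. Matrix norms are operator norms. We write $\operatorname{tr}_q B$ for the sum of the $q$ largest eigenvalues of a symmetric matrix $B$.

**Definition.** A sequence of data sets, with $n\to\infty$, is *homogeneous* if $\|C\|$ is bounded and there is a compactly supported probability measure $\nu$ on $[0,\infty)$ such that, for every integer $k\ge0$,

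$$\max_{j,l}\Big|\,x_j^TC^kx_l-\delta_{jl}\int z^k\,d\nu(z)\Big|\to0. \tag{2}$$

We denote by $b$ the largest point of the support of $\nu$. We also assume that $\lambda_k(C)\to\lambda_k$ for $k\le q$, which always holds along a subsequence.

Since $x_j^TCx_j\ge\|x_j\|^4$, we have $b\ge\int z\,d\nu\ge1$. Let $P_I$ be the spectral projector of $C$ for an interval $I$ whose boundary in $[0,\infty)$ has $\nu$-measure zero. On a bounded interval, convergence of moments implies weak convergence. Applying this to the spectral measures of $C$ at $x_j$ and at $x_j\pm x_l$ gives

$$x_j^TP_Ix_l=\delta_{jl}\,\nu(I)+o(1),\quad\text{uniformly in } j,l. \tag{3}$$

As $\sum_j\|P_Ix_j\|^2\le\|C\|\operatorname{rank}P_I$, the rank of $P_I$ tends to infinity when $\nu(I)>0$. In particular $\lambda_q\ge b$.

The next statement shows that high-dimensional noise is homogeneous, with or without a signal spread over many items. Let the coordinates of $z_1,\dots,z_n\in\mathbb R^d$ come from a fixed infinite array of independent, identically distributed sub-Gaussian variables with mean 0 and variance 1.

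**Proposition 1.** *Let $w_j=\Sigma^{1/2}z_j$, where $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|=O(1/n)$, and let $W$ have rows $w_j^T$. Suppose that, almost surely, $\|W\|$ is bounded and the eigenvalue distribution of $WW^T$ converges to $\mu$. Let $v_j$ be deterministic vectors with $\max_j\|v_j\|\to0$ and $\|\sum_jv_jv_j^T\|=O(1)$. Then the items $v_j+w_j$, centred and scaled, are almost surely homogeneous, with $d\nu=z\,d\mu$.*

*Proof.* We first centre the items without scaling them. Fix $j\ne l$, and let $C'$ be the scatter matrix of the other $n-2$ items about their own mean. The data matrix has bounded norm, so the means involved have norm $O(n^{-1/2})$. Hence, uniformly in $j,l$,

$$x_j=w_j+o(1),\qquad C=C'+w_jw_j^T+w_lw_l^T+o(1).$$

Moreover, $C-C'$ has rank at most 2.

For a vector $z$ with independent coordinates as above, the Hanson–Wright inequality [11] states that

$$\Pr\{|z^TAz-\operatorname{tr}A|>\varepsilon\}\le2\exp\big(-c_0\min(\varepsilon^2/\|A\|_F^2,\ \varepsilon/\|A\|)\big),$$

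where $c_0>0$ depends only on the distribution. If $\|B\|\le1$ and $A=\Sigma^{1/2}B\Sigma^{1/2}$, then $\|A\|$ and $\|A\|_F^2$ are both $O(1/n)$. Condition on $C'$, take for $B$ a normalized power of $C'$, and apply the inequality to $z_j$ and to the concatenation $(z_j,z_l)$. A union bound and the Borel–Cantelli lemma give, for each $k\ge0$ and uniformly in $j\neq l$,

$$w_j^TC'^kw_l=o(1),\qquad w_j^TC'^kw_j=\operatorname{tr}(\Sigma C'^k)+o(1)=\operatorname{tr}(\Sigma C^k)+o(1).$$

The last equality holds because $C^k-C'^k$ has bounded rank and norm, and $\|\Sigma\|\to0$.

Now expand the powers of $C'+w_jw_j^T+w_lw_l^T$. Every term of $x_j^TC^kx_l$ contains a mixed factor, so it tends to zero. The number $x_j^TC^kx_j$ is independent of $j$ up to $o(1)$, and therefore equals its average $n^{-1}\operatorname{tr}C^{k+1}$ up to $o(1)$. Since $\sum_j\|x_j-w_j\|^2=o(n)$, this average has the same limit as $n^{-1}\operatorname{tr}(WW^T)^{k+1}$, namely $\int z^{k+1}d\mu$. Finally $\|x_j\|^2\to\operatorname{tr}\Sigma=1$, so the scaling factor tends to 1. ∎

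By *white noise* we mean the case $v_j=0$, $\Sigma=I/d$, with $n/d\to\gamma\in[0,\infty)$. For $\gamma>0$, the measure $\mu$ is the Marchenko–Pastur law and $\|W\|^2\to(1+\sqrt\gamma)^2$ almost surely [1, Chapters 3 and 5]. Multiplying the Marchenko–Pastur density by $z$ shows that $\nu$ is the semicircle law with centre $1+\gamma$ and radius $2\sqrt\gamma$. For $\gamma=0$ we have $\|WW^T-I\|\to0$ [13, Theorem 4.6.1], and $\nu$ is the unit mass at 1. In both cases

$$\lambda_1=\dots=\lambda_q=b=(1+\sqrt\gamma)^2. \tag{4}$$

The effect of giving one item an extra weight $a$ will be described by

$$\varphi(a)=\sup\Big\{\int z\,\xi^2d\nu+\max(a,0)\Big(\int\xi\,d\nu\Big)^2:\ \int\xi^2d\nu=1\Big\}. \tag{5}$$

This function is convex and nondecreasing, and $b\le\varphi(a)\le b+\max(a,0)$. For $a>0$ it is the top of the spectrum of a rank-one perturbation of multiplication by $z$. It therefore equals the root $y>b$ of $a\int(y-z)^{-1}d\nu(z)=1$ if there is one, and equals $b$ otherwise.

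For the semicircle law, $G=\int(y-z)^{-1}d\nu$ satisfies $y=1+\gamma+\gamma G+1/G$ and ranges over $(0,1/\sqrt\gamma)$. So for white noise, including $\gamma=0$,

$$\varphi(a)=b\quad(a\le\sqrt\gamma),\qquad \varphi(a)=b+\frac{(a-\sqrt\gamma)^2}{a}\quad(a>\sqrt\gamma). \tag{6}$$

## 3. Study of membership degrees

3.1. **Fuzzy Clustering with Linear Prototypes.** We recall the two partial minimizations of (1), see [5, 6]. For given prototypes the optimal memberships are

$$u_{ij}=D_{ij}^{-p}\Big/\sum_kD_{kj}^{-p},\qquad p=\frac1{m-1}. \tag{7}$$

An item lying on some of the prototypes is divided arbitrarily among them.

For given memberships put

$$t_{ij}=cu_{ij},\qquad a_{ij}=t_{ij}^m-1,\qquad N_i=\sum_jt_{ij}^m,\qquad g_i=\frac1{N_i}\sum_jt_{ij}^mx_j,$$

with $g_i=0$ if $N_i=0$. We write $a_i=(a_{i1},\dots,a_{in})$. The scatter matrix of class $i$ is

$$C_i=\sum_jt_{ij}^m(x_j-g_i)(x_j-g_i)^T=C+\sum_ja_{ij}x_jx_j^T-N_ig_ig_i^T. \tag{8}$$

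An optimal prototype is $g_i+\operatorname{range}\Pi_i$, where $\Pi_i$ is an orthogonal projector of rank $q$ that maximizes $\operatorname{tr}(\Pi_iC_i)$. The maximum is $\operatorname{tr}_qC_i$. Consequently, for every symmetric $B$,

$$\operatorname{tr}(\Pi_iB)\le\operatorname{tr}_q(C_i+B)-\operatorname{tr}_qC_i. \tag{9}$$

The *alternating algorithm* starts from a membership matrix $U^0$. It computes the prototypes for $U^k$, and then $U^{k+1}$ by (7). Ties may be broken in any way.

**Theorem 1.** *Suppose that $1/2\le\|x_j\|^2\le2$ for all $j$. There is a constant $K$, depending only on $c,q,m$, such that for every start and every $k\ge2$,*

$$\frac1n\sum_{i,j}\Big(u^k_{ij}-\frac1c\Big)^2\le K\,\frac{\lambda_1(C)}{n}.$$

*The same bound holds at every global minimum of $J$.*

*Proof.* Write $\lambda=\lambda_1(C)$. The left side is at most 1, so we may assume $\lambda/n\le1/(128c(q+4))$.

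At any step let $\hat g_i=(I-\Pi_i)g_i$. Then $\|\hat g_i\|^2\le\|g_i\|^2\le2$, and

$$D_{ij}=\|x_j\|^2+\|\hat g_i\|^2-\big(\|\Pi_ix_j\|^2+2\hat g_i^Tx_j\big).$$

Let $r_j$ be the largest absolute value, over $i$, of the bracket. From $\sum_j\|\Pi_ix_j\|^2\le q\lambda$ and $\sum_j(\hat g_i^Tx_j)^2\le2\lambda$ we get

$$\sum_jr_j^2\le4c(q+4)\lambda.$$

Hence at least $n/2$ items have $r_j\le1/4$. For these items all $D_{ij}$ lie in $[1/4,17/4]$, and (7) gives $t_{ij}\ge17^{-p}$. Thus $N_i\ge17^{-pm}n/2$ for every $U^k$ with $k\ge1$.

Consider a step from a matrix that satisfies this lower bound. Then $\|g_i\|^2\le\lambda c^{2m}n/N_i^2\le K_1\lambda/n$. On the cube $[1/4,17/4]^c$, formula (7) is Lipschitz, and it gives $1/c$ on the diagonal. The new memberships therefore satisfy

$$|u_{ij}-1/c|\le K_2(r_j+\lambda/n).$$

For $r_j>1/4$ this is trivial once $K_2\ge4$. Squaring, summing and using $\lambda\le n$ proves the bound.

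At a global minimum, $U$ and $V$ are optimal for each other. The prototype of an empty class may be moved through the origin without changing $J$. So the constant sequence $U^k=U$ is a run of the algorithm. ∎

For homogeneous data, Theorem 1 shows that the norms $\|a_i\|$ are bounded at every global minimum, and from the second step of every run. Whenever they are bounded, $N_i=n+O(\sqrt n)$, and

$$N_i\|g_i\|^2=\frac1{N_i}\Big\|\sum_ja_{ij}x_j\Big\|^2=O(1/n),\qquad D_{ij}=1-\|\Pi_ix_j\|^2+o(1). \tag{10}$$

With point prototypes we would have $\Pi_i=0$, and every item would be shared equally. Any exceptional item is thus due to the directions of the prototypes.

3.2. **Principal Components of Weighted Data.** Let $f$ be a continuous nondecreasing function on $[0,\infty)$ with $f(z)=z$ for $z\le b$. For $a\in\mathbb R^n$, let $\Phi_f(a)$ be the sum of the $q$ largest numbers in the list

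$$f(\lambda_1),\dots,f(\lambda_q),\ \varphi(a_1),\dots,\varphi(a_n). \tag{11}$$

We write $\Phi$ when $f$ is the identity.

**Lemma 1.** *For homogeneous data and every fixed $K$, uniformly over $\|a\|\le K$,*

$$\operatorname{tr}_q\Big(f(C)+\sum_ja_jx_jx_j^T\Big)=\Phi_f(a)+o(1).$$

*Proof.* Fix $\eta>0$. We change the matrix by $O(\eta)+o(1)$ in norm, so that it becomes block diagonal.

The set $E=\{j:|a_j|>\eta\}$ has at most $K^2/\eta^2$ elements. Omitting the terms with $j\notin E$ changes the matrix by at most $\eta\|C\|$.

Choose $\beta>b$ with $f(\beta)\le b+\eta$, and divide $[0,\beta)$ into intervals $I_1,\dots,I_r$ of length at most $\eta$. We arrange that $b$ is interior to the last interval $I_r$, and that no positive endpoint is an atom of $\nu$. Choose $\zeta_\alpha\in I_\alpha$, with $\zeta_r=b$. Let $P_\alpha$ and $Q$ be the spectral projectors of $C$ for $I_\alpha$ and for $[\beta,\infty)$. Then

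$$\tilde C=\sum_\alpha\zeta_\alpha P_\alpha+f(C)Q$$

is within $\eta$ of $f(C)$.

By (3), there are vectors $\tilde x_j=x_j+o(1)$, $j\in E$, such that

$$Q\tilde x_j=0,\qquad \tilde x_j^TP_\alpha\tilde x_l=\delta_{jl}\,\nu(I_\alpha).$$

Indeed, if $\nu(I_\alpha)>0$ we orthogonalize and rescale the boundedly many vectors $P_\alpha x_j$, and otherwise we replace them by zero.

The matrix $\tilde B=\tilde C+\sum_{j\in E}a_j\tilde x_j\tilde x_j^T$ leaves invariant the following mutually orthogonal subspaces.

- The range of $Q$. Here its eigenvalues are the numbers $f(\lambda_k(C))$ with $\lambda_k(C)\ge\beta$.
- For each $j\in E$, the span of $P_1\tilde x_j,\dots,P_r\tilde x_j$. Here it is a rank-one perturbation of a matrix with eigenvalues at most $b$. So at most one eigenvalue exceeds $b$, and none does if $a_j<0$.
- The orthogonal complement of all these. Here its eigenvalues are at most $b$. The multiplicity of $b$ is $\operatorname{rank}P_r-|E|$, which is at least $q$ for large $n$.

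Suppose $j\in E$ and $a_j>0$. Identifying $P_\alpha\tilde x_j$ with the indicator of $I_\alpha$ turns the block of $j$ into the quadratic form in (5), restricted to step functions and with $z$ replaced by $\zeta_\alpha$ on $I_\alpha$. After this replacement the restriction costs nothing, since $\xi$ may be replaced by its root mean square on each interval. Hence the top eigenvalue of the block is within $\eta$ of $\varphi(a_j)$.

All entries of (11) are at least $b$, and those not matched above with an eigenvalue are at most $b+\eta+o(1)$. Therefore $\operatorname{tr}_q\tilde B=\Phi_f(a)+O(\eta)+o(1)$. A perturbation changes $\operatorname{tr}_q$ by at most $q$ times its norm, and all the errors are uniform in $a$. Let $n\to\infty$, and then $\eta\to0$. ∎

3.3. **Optimal Partitions.** For a column $t=(t_1,\dots,t_c)\ge0$ with sum $c$, put $\Theta(t)=\sum_it_i^m-c$. This is the cost of departing from equal memberships. If one coordinate equals $\tau\in[1,c]$ and the others are equal, the cost is

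$$\kappa(\tau)=\tau^m+(c-1)\Big(\frac{c-\tau}{c-1}\Big)^m-c.$$

We set $\kappa(\tau)=0$ for $\tau\le1$. Note that $\kappa(\tau)>0$ for $\tau>1$.

**Lemma 2.** *We have $\Theta(t)\ge\sum_i\kappa(t_i)$. Equality holds exactly when $c-1$ of the coordinates are equal and at most 1.*

*Proof.* The function $\omega(y)=(1+y)^m-1-my$ is strictly convex on $[-1,\infty)$, and $\omega(0)=0$. With $y_i=t_i-1$ we have $\Theta(t)=\sum_i\omega(y_i)$. For $y\ge0$ we have $\kappa(1+y)=\omega(y)+(c-1)\omega(-y/(c-1))$.

The case where all $y_i$ vanish is clear. Otherwise let $y_1,\dots,y_k$ be the positive ones, with sum $Y$, so that $1\le k<c$. Then

$$\sum_{i>k}\omega(y_i)\ \ge\ (c-k)\,\omega\Big(\frac{-Y}{c-k}\Big)\ \ge\ (c-1)\,\omega\Big(\frac{-Y}{c-1}\Big)\ \ge\ \sum_{i\le k}(c-1)\,\omega\Big(\frac{-y_i}{c-1}\Big).$$

The first inequality is Jensen's, with equality only for equal arguments. The other two follow from convexity and $\omega(0)=0$. They are equalities for $k=1$ and are strict for $k\ge2$. ∎

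The net gain from placing an item in the core of a class is

$$H(\tau)=\varphi(\tau^m-1)-\kappa(\tau).$$

Let $\Lambda=\max_{1\le\tau\le c}H(\tau)$, and let $T\subset[1,c]$ be the set of maximizers. Since $H=b$ on $[0,1]$, we have $\Lambda\ge b$.

**Theorem 2.** *For homogeneous data,*

$$\min J=c^{1-m}\Big(n-\sum_{k=1}^q\max(\lambda_k,\Lambda)\Big)+o(1). \tag{12}$$

*Every sequence of global minimizers has the following properties.*

*(a) If $\lambda_q>\Lambda$, or if $T=\{1\}$, then $\max_{i,j}|u_{ij}-1/c|\to0$.*

*(b) Suppose that none of $\lambda_1,\dots,\lambda_q$ equals $\Lambda$, and that exactly $s\ge1$ of them are smaller than $\Lambda$. Then $1\notin T$, and for large $n$ there are disjoint sets $E_1,\dots,E_c$ of $s$ items each, such that $\operatorname{dist}(cu_{ij},T)\to0$ for $j\in E_i$. The memberships of all items outside these sets tend uniformly to $1/c$.*

*(c) In case (b), let $p_1,p_2,\dots$ be orthonormal principal axes of $C$. For every class $i$ we have $\|\Pi_ip_k\|\to1$ if $k\le q-s$, and $\|\Pi_ip_k\|\to0$ if $q-s<k\le q$ and $\lambda_k>b$.*

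*Proof.* By Theorem 1 it suffices to consider matrices $U$ for which $\sum_{i,j}(t_{ij}-1)^2$ is bounded. Let $t_{\cdot j}$ be the column of item $j$. The sum $\sum_j\Theta(t_{\cdot j})$ is then bounded too, because $\omega(y)=O(y^2)$. By (8), (10), Lemma 1 and $\|x_j\|^2=1+o(1)$,

$$c^m\min_VJ(U,V)=\sum_i(\operatorname{tr}C_i-\operatorname{tr}_qC_i)=cn+\sum_j\Theta(t_{\cdot j})-\sum_i\Phi(a_i)+o(1). \tag{13}$$

Put $M=\sum_{k\le q}\max(\lambda_k,\Lambda)$, and let $s$ be the number of indices $k\le q$ with $\lambda_k<\Lambda$.

For the upper bound, choose $\tau\in T$. Give each class $s$ items of its own, with $t_{ij}=\tau$ and with the other coordinates of their columns equal. Share all remaining items equally. Then $\sum_j\Theta(t_{\cdot j})=cs\,\kappa(\tau)$, and

$$\Phi(a_i)\ge\sum_{k\le q-s}\lambda_k+s\,\varphi(\tau^m-1).$$

So (13) is at most $cn-cM+o(1)$.

For the lower bound, consider any $U$ as above. The sum $\Phi(a_i)$ consists of the numbers $\varphi(a_{ij})$ for $j$ in some set $E_i$, of size $s_i\le q$, together with $\lambda_1,\dots,\lambda_{q-s_i}$. Rearranging gives

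$$\begin{aligned}
\sum_j\Theta(t_{\cdot j})-\sum_i\Phi(a_i)+cM
={}&\sum_j\Big[\Theta(t_{\cdot j})-\sum_i\kappa(t_{ij})\Big]+\sum_i\sum_{j\notin E_i}\kappa(t_{ij})\\
&+\sum_i\sum_{j\in E_i}\big[\Lambda-H(t_{ij})\big]+\sum_i\Big[M-\sum_{k\le q-s_i}\lambda_k-s_i\Lambda\Big].
\end{aligned}\tag{14}$$

Every term of the four sums is nonnegative, those of the first by Lemma 2. This proves (12). It also shows that at a minimizer all four sums tend to zero.

The second sum gives $t_{ij}\le1+o(1)$, uniformly over $j\notin E_i$. Each column has sum $c$, so an item that satisfies this bound for every $i$ has all its memberships equal to $1/c+o(1)$.

If $\lambda_q>\Lambda$, the fourth sum forces $s_i=0$ for large $n$. If $T=\{1\}$, the third sum gives $t_{ij}\le1+o(1)$ for $j\in E_i$ as well. This proves (a).

In case (b), $\Lambda>\lambda_q\ge b=H(1)$, so the compact set $T$ does not contain 1. The fourth sum forces $s_i=s$ for large $n$, and the third gives $\operatorname{dist}(t_{ij},T)\to0$ for $j\in E_i$. By the first sum, compactness and the equality case of Lemma 2, no column has two coordinates that stay above 1 by a fixed amount. Hence the sets $E_i$ are disjoint. This proves (b).

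For (c), let $\psi$ be a Lipschitz function that vanishes on $[0,b]$. For a small fixed $h$ of either sign, $f(z)=z+h\psi(z)$ is admissible in Lemma 1. The $q$ entries selected in $\Phi(a_i)$ are at least $\Lambda-o(1)$, and the others are at most $\lambda_{q-s+1}+o(1)$. So the same entries are selected in $\Phi_f(a_i)$. Inequality (9), with $B=h\psi(C)$ and both signs of $h$, gives

$$\operatorname{tr}(\Pi_i\psi(C))\to\sum_{k\le q-s}\psi(\lambda_k).$$

First take $\psi$ equal to 0 up to a point strictly between $\lambda_{q-s+1}$ and $\Lambda$, and equal to 1 from $\Lambda$ on. This gives $\sum_{k\le q-s}\|\Pi_ip_k\|^2\to q-s$, which is the first claim. Next take $\psi\ge0$ equal to 1 from $b+\eta$ on, with $\eta$ small. The limit is still $q-s$, so the other axes with $\lambda_k>b+\eta$ contribute nothing. ∎

Taking $\xi=1$ in (5) gives $\varphi(a)\ge a+1$ for $a\ge0$, and hence $\Lambda\ge H(c)\ge c$. Thus, for all homogeneous data with $\lambda_1<c$, and for every fuzzifier, each optimal class has a core of exactly $q$ items when $n$ is large.

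A core can displace real structure. Take white noise with $n$ even and $n/d\to0$. Shift half of the items by $\sqrt{\beta/n}\,v$ and the other half by $-\sqrt{\beta/n}\,v$, where $v$ is a unit vector and $0<\beta<c-1$. Proposition 1 applies, with $b=1$ and $\Lambda=c$. Since $\|Wv\|\to0$, the Gram matrix is $P+\beta\sigma\sigma^T/n+o(1)$, where $P$ is the centring projector and $\sigma$ is the vector of signs. So $\lambda_1=1+\beta$, and the signs of the first principal scores recover the two groups up to $o(n)$ items. Yet by Theorem 2(c), every optimal prototype is asymptotically orthogonal to this principal axis.

3.4. **White Noise.** For $1\le\tau\le c$ put

$$a(\tau)=\tau^m-1,\qquad \rho(\tau)=a(\tau)\Big(\frac{c-\tau}{(c-1)\tau}\Big)^{(m-1)/2},$$

and define the two thresholds by

$$\sqrt{\gamma_1}=\max_{1\le\tau\le c}\Big(a(\tau)-\sqrt{a(\tau)\kappa(\tau)}\Big),\qquad \sqrt{\gamma_2}=\max_{1\le\tau\le c}\rho(\tau). \tag{15}$$

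They do not depend on $q$.

The function $\rho$ vanishes at 1 and at $c$, and $\log\rho$ is strictly concave as a function of $\log\tau$. So for $0\le\gamma<\gamma_2$ the equation $\rho(\tau)=\sqrt\gamma$ has exactly two roots $\tau_-<\tau_+$. We write $u_*(\gamma)=\tau_+/c$. This number exceeds $1/c$, decreases with $\gamma$, and equals 1 at $\gamma=0$.

**Theorem 3.** *We have $(c-1)^2/4<\gamma_1<\gamma_2$. For white noise, almost surely, every sequence of global minimizers behaves as follows.*

*(a) If $\gamma<\gamma_1$, each class has $q$ items whose membership in it tends to $u_*(\gamma)$. These $cq$ items are distinct, and the memberships of all other items tend uniformly to $1/c$.*

*(b) If $\gamma>\gamma_1$, all memberships tend uniformly to $1/c$.*

*Proof.* By (6), for $\tau>1$ the difference $H(\tau)-b$ has the sign of $a(\tau)-\sqrt{a(\tau)\kappa(\tau)}-\sqrt\gamma$. If $\gamma>\gamma_1$, then $T=\{1\}$, and (b) follows from Theorem 2(a).

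If $\gamma<\gamma_1$, then $\Lambda>b$. By (4), Theorem 2(b) applies with $s=q$, and it remains to find $T$. For $\tau>1$ put

$$\Delta(\tau)=1-\varphi'(a(\tau))=\min\big(1,\ \gamma/a(\tau)^2\big).$$

Differentiation gives

$$H'(\tau)=m\tau^{m-1}\Big[\Big(\frac{c-\tau}{(c-1)\tau}\Big)^{m-1}-\Delta(\tau)\Big], \tag{16}$$

which has the sign of $\rho(\tau)-\sqrt\gamma$. As $\Lambda>H(1)$, this derivative is positive somewhere, so $\gamma<\gamma_2$. It is then positive exactly on $(\tau_-,\tau_+)$ and negative outside $[\tau_-,\tau_+]$. Hence $T=\{\tau_+\}$, which proves (a).

At $\tau=c$ we have $\kappa=a-(c-1)$. The inequality of arithmetic and geometric means gives $a-\sqrt{a\kappa}>(c-1)/2$, so $\gamma_1>(c-1)^2/4$.

Finally let $\gamma=\gamma_1$. Then $H$ decreases strictly just to the right of 1, and returns to the value $H(1)$ at a maximizer in the first formula of (15). So $H'$ is positive somewhere, and $\gamma_1<\gamma_2$. ∎

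The transition is a jump: as $\gamma$ increases to $\gamma_1$, the core memberships tend to $u_*(\gamma_1)>1/c$. Table 1 gives rounded values of (15) for the usual fuzzifier.

| $c$ | $\gamma_1$ | $u_*$ at $\gamma_1$ | $\gamma_2$ | $u_*$ as $\gamma\uparrow\gamma_2$ |
|---|---|---|---|---|
| 2 | 0.31 | 0.96 | 0.63 | 0.84 |
| 3 | 1.16 | 0.96 | 2.83 | 0.79 |
| 4 | 2.52 | 0.96 | 7.17 | 0.78 |
| 10 | 21.2 | 0.98 | 113 | 0.75 |

TABLE 1. Thresholds for $n/d$ and core membership degrees, for $m=2$

3.5. **The Alternating Algorithm.** The algorithm need not reach a global minimum. Its behaviour is governed by the larger threshold.

**Theorem 4.** *For white noise the following holds almost surely.*

*(a) Let $\gamma>\gamma_2$. There is $k_0$, depending only on $\gamma,c,m$, such that $\max_{i,j}|u^k_{ij}-1/c|\to0$ as $n\to\infty$, uniformly over all starts and all $k\ge k_0$.*

*(b) Let $\gamma<\gamma_2$ and $\varepsilon>0$. There are $k_0$ and $n_0$ with the following property. For $n\ge n_0$, choose any disjoint sets $E_1,\dots,E_c$ of $q$ items each. Start with $u^0_{ij}=1$ for $j\in E_i$, and with the unchosen items shared equally. Then, for all $k\ge k_0$, we have $|u^k_{ij}-u_*(\gamma)|\le\varepsilon$ for $j\in E_i$, and every membership of every unchosen item is within $\varepsilon$ of $1/c$.*

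*Proof.* Consider one step from a matrix with bounded $\|a_i\|$, and let $e_j$ be the $j$-th unit vector of $\mathbb R^n$. For each fixed real $h$, relations (8)–(10) and Lemma 1 give

$$h\,\|\Pi_ix_j\|^2\le\Phi(a_i+he_j)-\Phi(a_i)+o(1). \tag{17}$$

The error is uniform over the items and the matrices, and therefore over the steps. Put

$$F(\tau)=\frac{c}{1+(c-1)\Delta(\tau)^p}.$$

This function is continuous and nondecreasing on $(1,c]$. As in (16), $F(\tau)-\tau$ has the sign of $\rho(\tau)-\sqrt\gamma$.

(a) Theorem 1 allows us to use (17) for all $k\ge2$. Here $\gamma>0$, so $\varphi$ is continuously differentiable. The functions $\Delta$ and $F$ extend continuously to $[0,c]$, with value 1 for $\tau\le\tau_0=(1+\sqrt\gamma)^{1/m}$, and $\Delta$ is bounded away from zero.

For $h>0$ the right side of (17) is at most $\varphi(a_{ij}+h)-\varphi(a_{ij})+o(1)$. Letting $n\to\infty$, then $h\to0$, and using (10), we get

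$$\Delta(t_{ij})-o(1)\le D_{ij}\le1+o(1).$$

By (7) it follows that $t^{k+1}_{ij}\le F(t^k_{ij})+o(1)$.

Since $\gamma>\gamma_2$, there is $\eta>0$ such that $F(\tau)\le\tau-\eta$ whenever $\tau_0\le\tau\le c$. For large $n$, an entry above $\tau_0$ therefore falls by at least $\eta/2$ at each step. An entry at most $\tau_0$ becomes at most $1+o(1)$, and stays so. After a bounded number of steps this holds for all entries. As each column has sum $c$, all entries are then $1+o(1)$.

(b) The norms $\|a_i\|$ are bounded for $U^0$ by construction. They are bounded for $U^1$ by the second part of the proof of Theorem 1, since $U^0$ has $N_i\ge n-cq$. For $k\ge2$ they are bounded by that theorem.

Fix $1<\tau''<\tau'$ with $\tau'\in(\tau_-,\tau_+)$ and $\tau'>\tau_+-\varepsilon$. We show by induction on $k$ that, for large $n$,

$$t^k_{ij}\ge\tau'\quad(j\in E_i),\qquad t^k_{ij}\le\tau''\quad(j\notin E_i). \tag{18}$$

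This holds for $k=0$. Assume it for some $k$. Since $a(\tau')\ge\rho(\tau')>\sqrt\gamma$, we have $\varphi(a(\tau'))>\varphi(a(\tau''))\ge b$. By (4), the $q$ largest entries in $\Phi(a_i)$ are those of $E_i$, with a fixed margin.

For small $|h|$, the difference of the values of $\Phi$ in (17) is thus $\varphi(a_{ij}+h)-\varphi(a_{ij})$ if $j\in E_i$, and zero otherwise. The function $\varphi$ is smooth on $(\sqrt\gamma,\infty)$. Using both signs of $h$, together with (10), we obtain

$$D_{ij}=\Delta(t^k_{ij})+o(1)\quad(j\in E_i),\qquad D_{ij}=1+o(1)\quad(j\notin E_i).$$

By (7), the new entries of an unchosen item are $1+o(1)$. For $j\in E_i$,

$$t^{k+1}_{ij}=F(t^k_{ij})+o(1),$$

and the other entries of that column are at most $1+o(1)$. Since $F(t^k_{ij})\ge F(\tau')>\tau'$, the induction is complete.

It remains to bound the chosen entries from above. There is $\eta>0$ such that $F(\tau)\le\tau-\eta$ whenever $\tau_++\varepsilon\le\tau\le c$. So after a bounded number of steps these entries are at most $\tau_++\varepsilon$. They remain so, because $F$ is nondecreasing. Together with (18), this proves (b). ∎

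## 4. Concluding remarks

A table with one almost crisp item per line, and with the other items shared evenly, is not by itself evidence of structure. It is the asymptotically optimal answer for white noise whenever $n/d$ has a limit below $\gamma_1$. This does not require more variables than items: with ten classes and $m=2$, it happens up to about 21 items per variable. No fixed fuzzifier removes the cores when $\gamma\le(c-1)^2/4$.

Theorem 4 suggests a simple check. One can restart the algorithm with other items as initial cores. On white noise below $\gamma_2$, every such choice survives, with the same limiting membership degree.

Theorems 2–4 are asymptotic, and do not settle the status of A9 and A12 in [8]. That data set is small. These two attributes also have much lower scores than the others, so homogeneity is not a good model for it. Among the splits of the divisive scheme, our results apply only to the first. We leave open the later splits, data with outlying items, and the behaviour exactly at the two thresholds.
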